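\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\def\bZ{\mathbb Z}
\def\bC{\mathbb C}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bP{\mathbb P}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\cH{\mathcal H}
\def\cU{\mathcal U}
\def\al{\alpha}
\def\be{\beta}
\def\lm{\lambda}
\def\ep{\epsilon}
\def\ngl{\varepsilon_h}
\def\one{\mathbf 1}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\He{He}
\DeclareMathOperator\re{Re}
\DeclareMathOperator\im{Im}
\DeclareMathOperator\sgn{sgn}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}
\title[R\'enyi entropy over adder MAC with many users]{Uniform inputs maximize R\'enyi entropy of a fixed order in $(1,2)$ over adder MAC with many iid users}
\author{Claude}
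\date{Autonomous unpublished manuscript}

\begin{abstract}
When $h$ users of the adder multiple-access channel (MAC) draw their words independently from one distribution on $\{0,1\}^n$, the output is a sum of $h$ iid vectors in $\bZ^n$. Gu conjectured that the uniform distribution maximizes the R\'enyi entropy of this sum for every order $0\le \al\le 2$. The orders $0$, $1$ and $2$ are known, and for two users the uniform distribution is known to be a local maximum.

We treat the orders strictly between one and two. Our results are as follows.
\begin{enumerate}
\item For each $1<\al<2$ there is a threshold $h_0(\al)$ such that the conjecture holds for all $h\ge h_0(\al)$ and all $n$. The threshold is not explicit.
\item In the same range, we bound the entropy lost by any distribution from below in terms of its Fourier coefficients. The constant in this bound does not depend on $n$ and is asymptotically optimal as $h\to\infty$.
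\end{enumerate}
Both follow from a sharp lower bound on the $\ell^\al$ norm of the $h$-fold convolution power of a complex-valued function on the cube, valid for $h\ge h_0(\al)$.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
Let $X$ be a random vector in $\{0,1\}^n$, and let $X^{(h)}\in\bZ^n$ be the sum of $h$ independent copies of $X$. This is the output of the $h$-user adder MAC when the users share a codebook sampled from the law of $X$. We study its R\'enyi entropy
$$H_\al(X^{(h)})=\frac1{1-\al}\log\sum_z\bP(X^{(h)}=z)^\al,$$
where $\log$ has base $2$.

The orders $1\le\al\le2$ are the ones that appear in random coding. Sample $t$ codewords and let $Y$ be the sum of the first $h$. By Gallager's inequality $\min(1,s)\le s^{\al-1}$ \cite{Gal65}, the probability that some $h$ of the other codewords also sum to $Y$ is at most
$$2^{-(\al-1)(H_\al(X^{(h)})-h\log t)}.$$
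Unlike Shannon entropy, $H_\al$ is not subadditive for $\al>1$. So dependence between the coordinates of $X$ could conceivably improve this bound.

For $\al=2$, which governs the rate of random $B_h$-codes, Polyanskiy showed that it cannot \cite[Proposition 3.8]{Gu18}. Gu \cite[Conjecture 5.4]{Gu18} then conjectured that for all $0\le\al\le2$ and $h\ge2$,
\begin{equation}\label{EqConj}
H_\al(X^{(h)})\le nH_\al(B(h,\tfrac12)).
\end{equation}
Here $B(h,\frac12)$ is the binomial distribution, so the right side is the value for uniform $X$.

For every order in $(1,2)$, we prove the conjecture for all but finitely many $h$. If $X$ has distribution $f$, write $\hat f(A)=\sum_y f(y)\prod_{i\in A}(2y_i-1)$ for $A\subseteq[n]$. In particular $\hat f(\emptyset)=1$.

\begin{thm}\label{ThmMain}
For every $1<\al<2$ there exists $h_0(\al)$ such that for all $h\ge h_0(\al)$, all $n\ge1$, and all distributions $f$ on $\{0,1\}^n$,
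$$H_\al(X^{(h)})\le nH_\al(B(h,\tfrac12))-\frac{\al h}{2(\al-1)}\log\sum_{A\subseteq[n]}\rho^{|A|}\hat f(A)^2 .$$
Here $\rho=\rho(\al,h)>0$ is given by \eqref{EqRho}, and $\rho\sim\frac{\al-1}{\al h}$ as $h\to\infty$. In particular, for $h\ge h_0(\al)$ inequality \eqref{EqConj} holds, with equality only for the uniform distribution.
\end{thm}

The point is that $h_0$ does not depend on $n$. In coding, $n$ tends to infinity with $h$ fixed, so no central limit theorem applies to $X^{(h)}$. Moreover, a gain of any size on one block would multiply across independent blocks. So we have to exclude even gains that are exponentially small in $h$.

The threshold $h_0(\al)$ comes from a compactness argument, and we do not show that it stays bounded as $\al$ tends to $1$ or $2$. We prove nothing about $h<h_0(\al)$ or $\al<1$. In Section \ref{SecSharp} we check that, for large $h$, the constant $\rho$ is asymptotically optimal, and that neither orders above two nor users with different distributions can be allowed.

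The proof encodes $f$ as a multi-affine polynomial $F$, so that the law of $X^{(h)}$ becomes $F^h$. We bound the $\ell^\al$ norm of this law from below by an average of $|F|^{\al h}$ over complex points, one coordinate at a time. For large $h$ the one-coordinate inequality is close to Nelson's hypercontractive inequality. Two things stand in the way of making it exact.

First, the $\ell^\al$ norm is translation invariant, so the translates of the binomial distribution are almost extremal, and they leave no room for errors. We create room by changing the inner product on polynomials. The new one is smaller on the translates, and larger on the powers $(A+Bu)^h$, which are the one-variable sections of $F^h$.

Second, the natural averaging measure has a negative part, caused by the two ends of the binomial distribution. We replace it by a positive measure on circles, and pay for this with extra room that is available at the ends.

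\subsection{Related work}
The conjecture grew out of one by Ajjanagadde and Polyanskiy \cite{AP15}, which concerns $\al\le1$ and two summands with possibly different distributions. Their motivation was the second-order rate of the two-user adder MAC. Yavas and Tan \cite{YT26} recently determined the second-order sum rate by other means.

The closest earlier work is Gu \cite{Gu18}. Inequality \eqref{EqConj} is trivial for $\al=0$. For $\al=1$ it follows from subadditivity and the case $n=1$, due to Mateev \cite{Mat78} and Shepp and Olkin \cite{SO81}. Polyanskiy's proof for $\al=2$ uses Parseval's identity and convexity, and our average over complex points is a substitute for that identity. For $h=2$, Gu proved that the uniform distribution is a local maximum when $\al\le2$, and that it is not optimal for some $n$ when $\al>2$. We know of no published proof of \eqref{EqConj} in all dimensions for an order $1<\al<2$.

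Sharp forms of Young's inequality on the cube, which bound norms of convolutions from above, are proved in \cite{BIMP25, CKS25}. Gaitan and Madrid \cite{GM25} study lower bounds for the supremum norm, which corresponds to $\al=\infty$. Bobkov and Marsiglietti \cite{BM18} expand the R\'enyi entropy of a sum of many iid real random variables with a fixed law. In their expansion the effect of the third cumulant changes sign at order two.

Several of our tools are borrowed. Tensorization of inequalities with complex kernels is from Beckner \cite{Bec75}, and we combine it with the randomization argument of Marcinkiewicz and Zygmund \cite{MZ39}. Measures on $\bC$ representing a functional on polynomials are used together with complex hypercontractivity by Eskenazis and Ivanisvili \cite{EI19}. Section \ref{SecStab} follows the scheme of Bianchi and Egnell \cite{BE91}, which combines compactness with a second variation. For near-extremizers of Young's inequality on Euclidean space, see Christ \cite{Chr19}.

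\section{Preliminaries}
\subsection{Definitions}
Until Section \ref{SecSharp} we fix $1<\al<2$, put $\be=\al-1$, and assume that $h$ is large. The letters $c,C$ denote positive constants that depend only on $\al$ and on parameters declared to be fixed. A quantity is \emph{negligible} if it is $O(e^{-ch})$, and $\ngl$ stands for any nonnegative negligible quantity.

\begin{defn}
Let $I=\{-\frac h2,-\frac h2+1,\ldots,\frac h2\}$. For $x\in I$ put
$$b(x)=2^{-h}\binom h{h/2+x},\qquad Z=\sum_{x\in I}b(x)^\al,\qquad P(x)=\frac{b(x)^\al}Z.$$
We write $\bE$ for expectation under $P$ or its product powers, and $\|\phi\|_\al=(\bE|\phi|^\al)^{1/\al}$.
\end{defn}

Stirling's formula gives $Z\sim\al^{-1/2}(\frac2{\pi h})^{\be/2}$ and $\bE[4x^2]\sim h/\al$. We define
\begin{equation}\label{EqRho}
\rho=\frac{h-\bE[4x^2]}{h(h-1)}\sim\frac\be{\al h}.
\end{equation}

\begin{defn}
Let $\cP$ be the space of complex polynomials in $u$ of degree at most $h$. A \emph{pure power} is a polynomial $(A+Bu)^h$ with $A,B\in\bC$. For $\phi:I\to\bC$ define
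$$T\phi(u)=\sum_{x\in I}K_x(u)\phi(x),\qquad K_x(u)=b(x)(1+u)^{h/2+x}(1-u)^{h/2-x}.$$
\end{defn}

For $u\in[-1,1]$, the map $x\mapsto K_x(u)$ is the law of half the sum of $h$ independent signs of mean $u$. Therefore
\begin{equation}\label{EqMoments}
T1=1,\quad T\phi_1=u,\quad T\phi_2=u^2,\qquad\text{where }\phi_1=\frac{2x}h,\quad\phi_2=\frac{4x^2-h}{h(h-1)}.
\end{equation}
Note that $\bE\phi_1=0$ and $\bE\phi_2=-\rho$. On the imaginary axis we have
\begin{equation}\label{EqImag}
K_x\big(i\tan\tfrac\theta2\big)=b(x)e^{i\theta x}\cos^{-h}\tfrac\theta2\qquad(|\theta|<\pi).
\end{equation}

\subsection{Known inequalities}
For a centered Gaussian measure on $\bR$, let $\He_j$ denote its orthonormal Hermite polynomials.

\begin{thm}[Nelson \cite{Nel73}; equality cases by Carlen \cite{Car91} and Lieb \cite{Lie90}]\label{ThmNelson}
Let $p>2$. The operator $\He_j\mapsto(p-1)^{-j/2}\He_j$ has norm one from $L^2$ to $L^p$ of the Gaussian measure. The norm is attained only at the functions $Ae^{sy}$ with $A\in\bC$ and $s\in\bR$.
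\end{thm}

We also use two standard facts.
\begin{itemize}
\item The $L^2$ Markov inequality \cite{HST37}: on a fixed bounded interval, every polynomial $Q$ satisfies $\|Q'\|_2\le C(\deg Q)^2\|Q\|_2$.
\item The Brezis--Lieb lemma \cite{BL83}: if $g_j$ is bounded in $L^p$ and $g_j\to g$ almost everywhere, then $\|g_j\|_p^p-\|g_j-g\|_p^p\to\|g\|_p^p$.
\end{itemize}

\section{Reduction to one coordinate}
We prove the following form of Theorem \ref{ThmMain}, in which $f$ need not be nonnegative. Theorem \ref{ThmMain} follows by taking logarithms.

\begin{thm}\label{ThmNorm}
For $1<\al<2$, $h\ge h_0(\al)$, $n\ge1$ and $f:\{0,1\}^n\to\bC$, we have
$$\sum_{z\in\bZ^n}|f^{*h}(z)|^\al\ge Z^n\Big(\sum_{A\subseteq[n]}\rho^{|A|}|\hat f(A)|^2\Big)^{\al h/2}.$$
\end{thm}

The assumption that $h$ is large is needed for the next proposition, in which $n$ does not appear. Its proof occupies Sections \ref{SecMix}--\ref{SecOne}.

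\begin{prop}\label{PropKey}
For large $h$ there exist a probability measure $\nu$ on $\bC$ with infinite compact support, a compactly supported positive measure $\sigma$ on $\bC$, a number $0\le\delta<1$, and a positive definite operator $S$ on $\cP\subseteq L^2(\nu)$, with the following properties.
\begin{enumerate}
\item For all $\phi:I\to\bC$, we have $\bE\phi=(1-\delta)\int T\phi\,d\nu+\int T\phi\,d\sigma$.
\item For all $\phi:I\to\bC$, we have
$$(1-\delta)\la ST\phi,T\phi\ra^{\al/2}+\int|T\phi|^\al\,d\sigma\le\bE|\phi|^\al.$$
\item Every pure power $R$ satisfies $\la(\ln S)R,R\ra\ge0$.
\end{enumerate}
\end{prop}

Two lemmas carry properties (2) and (3) to higher dimensions.

\begin{lemma}\label{LemmaTensor}
Let $\phi:I^n\to\bC$ and $G=T^{\otimes n}\phi$. Then
$$\bE|\phi|^\al\ge\sum_{A\subseteq[n]}(1-\delta)^{n-|A|}\int\big\la S^{\otimes A^c}G(u_A,\cdot),G(u_A,\cdot)\big\ra^{\al/2}\,d\sigma^{\otimes A}(u_A).$$
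\end{lemma}
\begin{proof}
We prove this by induction on $n$ for functions with values in any finite-dimensional Hilbert space $\cH$. The operator $S$ acts trivially on $\cH$.

Let $n=1$, and let $\phi^j$ be the coordinates of $\phi$ in an orthonormal basis. Let $\gamma_j$ be iid complex Gaussians with $E|\gamma_j|^\al=1$, where $E$ averages over the $\gamma_j$. Apply property (2) to $\phi_\gamma=\sum_j\gamma_j\phi^j$ and take $E$. We have $E|\phi_\gamma(x)|^\al=\|\phi(x)\|_\cH^\al$, and likewise for $T\phi_\gamma(u)$. By unitary invariance, $\la ST\phi_\gamma,T\phi_\gamma\ra$ has the law of $\sum_j\lm_j|\gamma_j|^2$, where $\lm_j\ge0$ and $\sum_j\lm_j=\la ST\phi,T\phi\ra$. Concavity of $s\mapsto s^{\al/2}$ gives
$$E\Big(\sum_j\lm_j|\gamma_j|^2\Big)^{\al/2}\ge\Big(\sum_j\lm_j\Big)^{\al/2}.$$
This proves the case $n=1$.

For general $n$, apply this case in the first coordinate, with the others fixed. Then apply the induction hypothesis to the two resulting terms, with the spaces $\cP\otimes\cH$ and $\cH$.
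\end{proof}

\begin{lemma}\label{LemmaPower}
If $F$ is a multi-affine polynomial in $m$ variables and $G=F^h$, then $\la S^{\otimes m}G,G\ra\ge\la G,G\ra$.
\end{lemma}
\begin{proof}
Let $L_i$ be $\ln S$ acting on the $i$-th variable. Then $S^{\otimes m}=\exp(\sum_iL_i)\ge1+\sum_iL_i$ as self-adjoint operators. If all variables other than the $i$-th are fixed, $G$ becomes a pure power. Integrating property (3) over those variables gives $\la L_iG,G\ra\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmNorm}]
Put
$$F(u)=\sum_yf(y)\prod_i\big(1+(2y_i-1)u_i\big)=\sum_A\hat f(A)\prod_{i\in A}u_i,$$
and let $\phi(x)=f^{*h}(x_1+\frac h2,\ldots,x_n+\frac h2)/\prod_ib(x_i)$. Then $T^{\otimes n}\phi=F^h$ and $\bE|\phi|^\al=Z^{-n}\sum|f^{*h}|^\al$.

Let $\bar\nu=(1-\delta)\nu+\sigma$. By property (1) and \eqref{EqMoments}, it is a probability measure with $\int u\,d\bar\nu=0$ and $\int u^2d\bar\nu=-\rho$. Apply Lemma \ref{LemmaTensor}, then Lemma \ref{LemmaPower} to each $F(u_A,\cdot)$, and then the fact that $L^2$ norms dominate $L^\al$ norms on a probability space. We obtain
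$$\bE|\phi|^\al\ge\int|F|^{\al h}\,d\bar\nu^{\otimes n}\ge\Big(\int|F|^2\,d\bar\nu^{\otimes n}\Big)^{\al h/2}.$$
Since $\bar\nu$ has mean zero, the monomials of $F$ are orthogonal. Finally, $\int|u|^2d\bar\nu\ge\rho$.
\end{proof}

\section{Construction of the measures}\label{SecMix}
Property (1) asks us to write $P(x)$ as an average of $K_x(u)$. By \eqref{EqImag}, doing so on the imaginary axis amounts to taking the Fourier transform of $P/b=b^\be/Z$.

\subsection{The main measure}
Put $a=\frac h2+1$. The function $b$ extends to the even entire function
\begin{equation}\label{EqB}
\begin{aligned}
b(\zeta)&=\frac{2^{-h}h!}{\Gamma(a+\zeta)\Gamma(a-\zeta)}
=\frac1{2\pi}\int_{-\pi}^\pi e^{i\theta\zeta}\cos^h\tfrac\theta2\,d\theta\\
&=\frac{2^{-h}h!\,\sin\pi v}{\pi v(v+1)\cdots(v+h)},\qquad v=\zeta-\tfrac h2 .
\end{aligned}
\end{equation}
Its zeros are $\pm a,\pm(a+1),\ldots$. On the closed upper half-plane let $q=b^\be/Z$, using the branch that is positive on $(-a,a)$. Then $q(-\bar\zeta)=\overline{q(\zeta)}$.

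For real $v\ge1$ and fixed $j$, the last expression in \eqref{EqB} is $O(2^{-h}h^{-1}v^{-j})$. For real $v\ge0$ it is at most $2^{-h}$ in modulus. Hence
\begin{equation}\label{EqTail}
|b(x)|\le2^{-h}\ \text{ for real }|x|\ge\tfrac h2,\qquad\int_{|x|\ge a}|q(x)|\,dx\le\frac{C2^{-\be h}h^{-\be}}Z.
\end{equation}
Define
$$k(\theta)=\frac1{2\pi}\int_\bR q(x)e^{i|\theta|x}\,dx.$$

\begin{lemma}\label{LemmaK}
The function $k$ is real and even, and it vanishes for $|\theta|\ge\pi\be$. For fixed $0<\theta_0<\pi\be$ we have
$$k(\theta)\asymp\sqrt h\cos^{\be h}\tfrac\theta{2\be}\quad(|\theta|\le\theta_0),\qquad|k(\theta)|\le Ck(\theta_0)\quad(|\theta|\ge\theta_0).$$
In particular $k>0$ on $[-\theta_0,\theta_0]$. Moreover, locally uniformly in $\xi$,
$$\tfrac2{\sqrt h}\,k\big(\tfrac{2\xi}{\sqrt h}\big)\to\sqrt{\tfrac\al{2\pi\be}}\,e^{-\xi^2/(2\be)}.$$
\end{lemma}
\begin{proof}
The symmetry of $q$ shows that $k$ is real. Let $\theta\ge0$. By \eqref{EqB}, $|q(\zeta)|\le C_he^{\pi\be\im\zeta}(1+|\zeta|)^{-2}$, with $C_h$ depending on $h$. So the line of integration can be moved to $\bR+iy$ for any $y\ge0$. Letting $y\to\infty$ gives $k(\theta)=0$ for $\theta\ge\pi\be$.

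Let $\zeta=x+iy$ with $|x|\le a/2$ and $0\le y\le Ch$. Stirling's formula gives
\begin{gather*}
(\ln b)'=\ln\frac{a-\zeta}{a+\zeta}+O(h^{-1}),\qquad(\ln b)''=-\frac1{a+\zeta}-\frac1{a-\zeta}+O(h^{-2}),\\
(\ln b)'''=O(h^{-2}).
\end{gather*}
Here $\re(\ln b)''\le-c/h$, and $(\ln b)'(iy)$ is purely imaginary. So $|b(x+iy)|\le b(iy)e^{-cx^2/h}$ for $|x|\le a/2$. For $x\ge a/2-1$, the functional equation of the Gamma function gives
$$\Big|\frac{b(\zeta+1)}{b(\zeta)}\Big|^2=1-\frac{(h+1)(2x+1)}{(x+a)^2+y^2}\le e^{-ch/x}.$$
Iterating, we get $|b(x+iy)|\le b(iy)e^{-ch}(2|x|/a)^{-ch}$ for $|x|\ge a/2$.

Let $\Psi(y)=\ln b(iy)$. Then $\Psi'(0)=0$, $\Psi'(y)=2\arctan(y/a)+O(1/h)$, and $\Psi''\asymp1/h$. For $0\le\theta\le\theta_0$, the equation $\be\Psi'(y)=\theta$ therefore has a solution $y(\theta)=\frac h2\tan\frac\theta{2\be}+O(1)$. The point $iy(\theta)$ is a critical point of $q(\zeta)e^{i\theta\zeta}$. Integrate along $\bR+iy(\theta)$ and substitute $x=\sqrt h\,x'$. The bounds above allow dominated convergence, and we get, uniformly in $\theta$,
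$$k(\theta)\sim\frac{e^{\be\Psi(y(\theta))-\theta y(\theta)}}{Z\sqrt{2\pi\be\Psi''(y(\theta))}}
=\frac{b(0)^\be}{Z\sqrt{2\pi\be\Psi''(y(\theta))}}\exp\Big(-\int_0^\theta y(\vartheta)\,d\vartheta\Big).$$
Since $b(0)^\be/Z\to\sqrt\al$, this gives the two-sided estimate. It also gives the limit, because $\Psi''(y)\sim4/h$ for $y=o(h)$. For $\theta\ge\theta_0$, integrate along $\bR+iy(\theta_0)$ and take absolute values.
\end{proof}

\begin{lemma}\label{LemmaCauchy}
Let $\tilde q(x)=\int k(\theta)e^{i\theta x}d\theta$. For real $|x|\le h/2$ we have
\begin{equation}\label{EqCauchy}
q(x)=\tilde q(x)+\frac1\pi\int_{|s|\ge a}\frac{\im q(s)}{s-x}\,ds.
\end{equation}
Moreover, $\sup_\bR|q-\tilde q|$ is negligible.
\end{lemma}
\begin{proof}
Let $J$ be the boundary value from above of $\frac1\pi\int_\bR\frac{\im q(s)}{s-\zeta}ds$. It lies in the Hardy space $H^2$, and $\im J=\im q$. So $q-J$ is real, and $\frac1{2\pi}\int(q-J)e^{i\theta x}dx=k(\theta)$ for $\theta>0$. By conjugation the same holds for $\theta<0$. Fourier inversion gives $q-J=\tilde q$ almost everywhere, and \eqref{EqCauchy} follows by continuity.

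For $|x|\le h/2$ the last claim follows from \eqref{EqCauchy} and \eqref{EqTail}. By \eqref{EqTail}, both $\|J\|_2=\sqrt2\|\im q\|_2$ and the $L^2$ norm of $q$ on $\{|x|>h/2\}$ are negligible. So the $L^2$ norm of $\tilde q$ on this set is negligible. Since $|\tilde q'|\le\pi\int|k|\le C$, its supremum there is negligible as well. The same holds for $q$ by \eqref{EqTail}.
\end{proof}

Let $t_*=\tan\frac{\pi\be}2$. From now on $\theta_0$ is fixed, so close to $\pi\be$ that
\begin{equation}\label{EqTheta}
\cos^\be\tfrac{\theta_0}{2\be}\le\tfrac12(2+t_*)^{-2}.
\end{equation}

\begin{defn}
Let $m_0=\int_{-\theta_0}^{\theta_0}k(\theta)\cos^h\frac\theta2\,d\theta$ and $k_0=k\one_{[-\theta_0,\theta_0]}/m_0$. Let $\nu$ be the probability measure $k_0(\theta)\cos^h\frac\theta2\,d\theta$. We also regard it as a measure on $\bC$ through $u=i\tan\frac\theta2$. The notations $\|\cdot\|$, $\la\cdot,\cdot\ra$ and $\Var$ refer to $L^2(\nu)$.
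\end{defn}

We have $\int k\cos^h\frac\theta2\,d\theta=\sum_Ib\tilde q$ and $\sum_Ibq=1$. So the two lemmas give $|m_0-1|\le\ngl$, and
\begin{equation}\label{EqQ0}
\sup_\bR|q_0-q|\le\ngl,\qquad\text{where }q_0(x)=\int k_0(\theta)e^{i\theta x}d\theta.
\end{equation}
Also $\cos^\be\frac\theta{2\be}\le e^{-c\theta^2}\cos\frac\theta2$ for $|\theta|\le\theta_0$, by comparing logarithmic derivatives. Hence
\begin{equation}\label{EqGauss}
k_0(\theta)\cos^{-h}\tfrac\theta2\le C\sqrt h\,e^{-ch\theta^2}.
\end{equation}

\subsection{The correction}
The measure $\nu$ represents $P$ only approximately. We now add a small positive measure that makes the representation exact.

\begin{prop}\label{PropSigma}
There is a compactly supported positive measure $\sigma$, of negligible mass $\delta$, for which Proposition \ref{PropKey}(1) holds. Furthermore, the numbers
$$\Omega_x=\frac1{P(x)}\int\big(|K_x|^\al+|K_x|^2\big)\,d\sigma$$
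satisfy $\Omega_x\le Ch^{-\be}$ for all $x\in I$. For each fixed integer $\ell\ge1$, they satisfy $\Omega_x\le Ch^{1-\be\ell/2}$ when $|x|\le\frac h2-\ell$.
\end{prop}
\begin{proof}
\emph{A signed remainder.} Multiply \eqref{EqCauchy} by $b(x)$. For $s\ge a$ and $0\le w\le1$ we have
$$\frac1{s-x}=\int_0^1w^{h/2-x}w^{s-a}\,dw,\qquad b(x)w^{h/2-x}=2^{-h}(1+w)^hK_x\Big(\frac{1-w}{1+w}\Big).$$
The range $s\le-a$ is symmetric. Together with \eqref{EqImag}, this gives
$$P(x)=\int K_x\,d(m_0\nu+\eta),\qquad\eta=\eta_1+\eta_2,$$
for two real signed measures $\eta_1,\eta_2$ that do not depend on $x$.

The measure $\eta_1$ comes from $\theta_0<|\theta|<\pi\be$. It is supported in $|u|\le t_*$. By Lemma \ref{LemmaK} and \eqref{EqTheta}, its total variation is at most $C\sqrt h\,2^{-h}(2+t_*)^{-2h}$.

The measure $\eta_2$ is supported on $[-1,1]$. Put $P_*=P(\frac h2)=2^{-\al h}/Z$. In the coordinate $u=\pm\frac{1-w}{1+w}$, estimate \eqref{EqTail} gives
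\begin{equation}\label{EqEta2}
d|\eta_2|\le CP_*h^{-\be}(1+w)^h\,dw.
\end{equation}
In particular the total variation of $\eta_2$ is at most $C2^{-\be h}$.

\emph{Making the remainder positive.} Call two measures equivalent if they give the same integral to every polynomial in $u$. Fix $0<r_0<\frac12$ with $(1+r_0)^2<2^\be$. Let $D=\{|u|\le r_0/2\}$, so that $\nu(D)\ge\frac12$.

To each $u_0$ in the support of $\eta$ we attach the circle $|u|=r$, where $r=\max(|u_0|,r_0)+\frac1h$. By the Poisson formula, the unit mass at $u_0$ is equivalent to a density at most $C_1h$ with respect to the uniform probability on this circle. Likewise $\nu|_D$ is equivalent to a density between $\frac16$ and $3$. So $6C_1h\,\nu|_D$, plus or minus the unit mass at $u_0$, is equivalent to a positive measure of mass $O(h)$ on the circle.

Integrate this against $|\eta|$. We find that $\eta+\delta_1\nu|_D$ is equivalent to a positive measure $\sigma_0$, where $\delta_1=6C_1h|\eta|(\bC)$ is negligible. Put
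$$\sigma=\sigma_0+\delta_1\nu|_{D^c},\qquad1-\delta=m_0-\delta_1.$$
Then $(1-\delta)\nu+\sigma$ is equivalent to $m_0\nu+\eta$, which gives property (1). Taking $\phi=1$ shows that $\sigma$ has mass $\delta$.

\emph{Negligible contributions to $\Omega_x$.} On the support of $\nu$, the integrand $(|K_x|^\al+|K_x|^2)/P(x)$ is at most $2\cos^{-2h}\frac\theta2$. So by \eqref{EqGauss} the contribution of $\delta_1\nu|_{D^c}$ is negligible. Everywhere on $\bC$ the integrand is at most $2(1+|u|)^{2h}$. By the choice of $\theta_0$ and $r_0$, the contributions of the circles attached to $\eta_1$, and to $\eta_2$ on $[-r_0,r_0]$, are therefore negligible.

\emph{The main contribution.} Let $|u_0|=\frac{1-w}{1+w}\ge r_0$ and $|u|=r=|u_0|+\frac1h$. Put $A_\pm=|1\pm u|/2$, $j=\frac h2+x$ and $Q=A_+^jA_-^{h-j}$. Then $|K_x(u)|=\binom hjQ$ and $P(x)=P_*\binom hj^\al$.

We have $A_\pm\le\frac{1+r}2$ and $A_+^2+A_-^2=\frac{1+r^2}2$. Both right sides are at most $\frac{1+C/h}{1+w}$. Hence
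\begin{equation}\label{EqQbound}
Q\le C(1+w)^{-h},\qquad\binom hjQ^2\le C(1+w)^{-h}.
\end{equation}
It follows that
$$P_*\frac{|K_x|^\al+|K_x|^2}{P(x)}=Q^\al+Q^{2\be}\Big(\binom hjQ^2\Big)^{1-\be}\le CQ^\be(1+w)^{-h}.$$
By \eqref{EqEta2}, these circles contribute at most $Ch^{1-\be}\int_0^1\max_{|u|=r}Q^\be\,dw$. The first bound in \eqref{EqQbound} makes this $O(h^{-\be})$. If $\ell\le j\le h-\ell$, the second bound gives $Q\le Ch^{-\ell/2}$, which proves the last claim.
\end{proof}

\section{An approximate inequality}\label{SecStab}
In this section we prove a version of property (2) with $S=1$, up to a negligible error, and we describe the functions for which it is almost tight. It will be useful to allow functions that are not supported in $I$.

\begin{defn}
Let $\Lambda=\bZ+\frac h2$. For finitely supported $g:\Lambda\to\bC$ put
$$R_g(\theta)=\cos^{-h}\tfrac\theta2\sum_xg(x)e^{i\theta x},\qquad N(g)=\Big(Z^{-1}\sum_x|g(x)|^\al\Big)^{1/\al}.$$
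Let $\cE=\{Ae^{ix_0\theta}:A\in\bC,\ x_0\in\bR\}$. For $R\in L^2(\nu)$, let $d(R)$ be the distance from $R$ to $\cE$.
\end{defn}

If $g=b\phi$ on $I$ and $g=0$ elsewhere, then $R_g=T\phi$ and $N(g)=\|\phi\|_\al$. The elements of $\cE$ correspond to multiples of translates of $b$.

\begin{prop}\label{PropStab}
For all finitely supported $g$ we have
$$\|R_g\|^2+c\,d(R_g)^2\le(1+\ngl)N(g)^2.$$
\end{prop}

We work with the dual inequality. Let $p=\al/\be$, so that $p>2$ and $p-1=1/\be$. For $R\in L^2(\nu)$ and a coset $\Lambda'$ of $\bZ$ in $\bR$, define
$$UR(x)=\int R(\theta)k_0(\theta)e^{-i\theta x}d\theta,\qquad\|UR\|_{\Lambda'}^p=Z^{p-1}\sum_{x\in\Lambda'}|UR(x)|^p.$$
Thus $U1=q_0$. All estimates below are uniform in $\Lambda'$. The first lemma says that the constant function is a critical point, up to a negligible error.

\begin{lemma}\label{LemmaCrit}
Let $b_0=Z^{p-1}|q_0|^{p-2}q_0$. Then $\big|\sum_{\Lambda'}b_0\,UR-\int R\,d\nu\big|\le\ngl\|R\|$.
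\end{lemma}
\begin{proof}
The functions $e^{i\theta x}$, $x\in\Lambda'$, form an orthogonal basis of $L^2(-\pi,\pi)$. By Parseval's identity, \eqref{EqB} and \eqref{EqGauss},
$$\sum_{\Lambda'}b\,UR=\int R\,d\nu,\qquad\sum_{\Lambda'}|UR|^2\le C\sqrt h\,\|R\|^2.$$
So it suffices to show that $\sum_{\Lambda'}|b_0-b|^2$ is negligible.

On $[-\frac h2,\frac h2]$ we have $b=(Zq)^{p-1}$. So \eqref{EqQ0} and \eqref{EqTail} show that $\sup_\bR|b_0-b|$ is negligible. Also $\sum|b_0|^{2\be}=Z^2\sum q_0^2\le C\sqrt h$, and $\sum|b|^{2\be}\le Ch$ by \eqref{EqB}. Since $2\be<2$, the claim follows.
\end{proof}

Next we identify the limit of $U$. Let $\mu_h$ be the density of $\xi=\sqrt h\,\theta/2$ under $\nu$, and let $\mu$ be the centered Gaussian density of variance $\be/\al$. We embed $L^2(\nu)$ isometrically in $L^2(\bR)$ by $R\mapsto\gamma=R\sqrt{\mu_h}$. Then
$$UR\big(\tfrac{\sqrt h}2y\big)=\int\gamma(\xi)\chi_h(\xi)e^{-i\xi y}d\xi,\qquad\chi_h=\sqrt{\mu_h}\,\cos^{-h}\tfrac\xi{\sqrt h}.$$
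By Lemma \ref{LemmaK} and \eqref{EqGauss}, we have $\mu_h\to\mu$ and $\chi_h\to\chi=\sqrt\mu\,e^{\xi^2/2}$ pointwise. All these functions are bounded by $Ce^{-c\xi^2}$.

Put $\kappa_h=Z^{p-1}\sqrt h/2$, which tends to $\kappa=\al^{-(p-1)/2}/\sqrt{2\pi}$. For $\gamma\in L^2(\bR)$ let
$$\cU\gamma(y)=\kappa^{1/p}\int\gamma\chi e^{-i\xi y}d\xi.$$
Let $\cU_h\gamma$ be the step function equal to $\kappa_h^{1/p}\int\gamma\chi_he^{-i\xi y_0}d\xi$ on $[y_0,y_0+\frac2{\sqrt h})$, for each $y_0\in\frac2{\sqrt h}\Lambda'$. Then $\|UR\|_{\Lambda'}=\|\cU_h\gamma\|_p$.

\begin{lemma}\label{LemmaLimit}
As operators from $L^2(\bR)$ to $L^p(\bR)$, we have $\|\cU_h-\cU\|\to0$ and $\|\cU\|=1$. If $\|\gamma_j\|_2=1$ and $\|\cU\gamma_j\|_p\to1$, then the distance from $\gamma_j$ to $\{Ae^{is\xi}\sqrt\mu:A\in\bC,\ s\in\bR\}$ tends to zero.
\end{lemma}
\begin{proof}
Let $\frac1r=\frac12-\frac1p$. By the Hausdorff--Young and H\"older inequalities, the Fourier transform of $\gamma\omega$ has $L^p$ norm at most $C\|\omega\|_r\|\gamma\|_2$ for any $\omega$. Apply this with $\omega=\chi_h-\chi$, which tends to zero in $L^r$. Replacing a function by its step approximation changes it in $L^p$ by at most the step length times the $L^p$ norm of its derivative. The choice $\omega=\xi\chi_h$ bounds this error by $Ch^{-1/2}\|\gamma\|_2$. So $\|\cU_h-\cU\|\to0$.

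A Gaussian integral shows that $(\cU\sqrt\mu)^p$ is the centered Gaussian density of variance $1/\al$, and that
$$\cU\big(e^{t\xi-t^2\be/(2\al)}\sqrt\mu\big)=e^{t'y-t'^2/(2\al)}\,\cU\sqrt\mu,\qquad t'=-i\be t.$$
These are generating functions of Hermite polynomials. So
\begin{equation}\label{EqHermite}
\cU(\He_j\sqrt\mu)=(-i\sqrt\be)^j\,\He_j\,\cU\sqrt\mu,
\end{equation}
where $\He_j$ refers to variance $\be/\al$ on the left and $1/\al$ on the right. Thus $\cU$ is a unitary map followed by the operator of Theorem \ref{ThmNelson}. It has norm one. The maximizers correspond to real $t'$, so they are the functions $Ae^{is\xi}\sqrt\mu$.

It suffices to prove the last claim along a subsequence. Since $\|\cU\gamma_j\|_2\le C$ and $p>2$, we have $\|\cU\gamma_j\|_\infty\ge2c$ for some $c>0$. After multiplying $\gamma_j$ by a character, we may assume that $|\cU\gamma_j(0)|\ge c$. So a subsequence converges weakly to some $\gamma\ne0$, and then $\cU\gamma_j\to\cU\gamma$ pointwise. The Brezis--Lieb lemma gives
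$$1\le\|\gamma\|_2^p+(1-\|\gamma\|_2^2)^{p/2}.$$
This forces $\|\gamma\|_2=1$. So the convergence is strong, and $\gamma$ is a maximizer.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropStab}]
We first show that for all $R\in L^2(\nu)$,
\begin{equation}\label{EqDual}
\|UR\|_\Lambda^2\le(1+\ngl)\|R\|^2-c\,d(R)^2.
\end{equation}
For any fixed $d_0>0$, Lemma \ref{LemmaLimit} gives $\|UR\|_\Lambda\le(1-c)\|R\|$ whenever $d(R)\ge d_0\|R\|$ and $h$ is large. So we may assume that $d(R)<d_0\|R\|$, where $d_0$ is a small constant.

A nearest point of $\cE$ exists, because $\la R,e^{ix_0\theta}\ra\to0$ as $|x_0|\to\infty$. After scaling $R$, this point is $e^{ix_0\theta}$, and we write $R=e^{ix_0\theta}(1+E)$. Then $d(R)=\|E\|$. Varying the scalar and varying $x_0$ give
\begin{equation}\label{EqOrth}
\int E\,d\nu=0,\qquad\im\int\theta E\,d\nu=0.
\end{equation}
In particular $\|R\|^2=1+\|E\|^2$. With $\Lambda'=\Lambda-x_0$, we have $\|UR\|_\Lambda=\|q_0+UE\|_{\Lambda'}$.

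For $z\in\bC$ put $[z]=(p-1)(\re z)^2+(\im z)^2$. For $s\in\bR$ and $\ep>0$, Taylor's formula gives
$$|s+z|^p\le|s|^p+p|s|^{p-2}s\re z+\tfrac p2|s|^{p-2}[z]+\ep|s|^{p-2}|z|^2+C_\ep|z|^p.$$
Take $s=q_0(x)$ and $z=UE(x)$, multiply by $Z^{p-1}$, and sum over $\Lambda'$. By Lemma \ref{LemmaCrit} and \eqref{EqOrth}, the first two terms contribute at most $1+\ngl$. By H\"older's inequality and Lemma \ref{LemmaLimit}, the last two contribute at most $C\ep\|E\|^2+C_\ep\|E\|^p$.

Let $\gamma=E\sqrt{\mu_h}$. By Lemma \ref{LemmaLimit}, the third term contributes $\frac p2Q+o(1)\|E\|^2$, where $Q=\int(\cU\sqrt\mu)^{p-2}[\cU\gamma]\,dy$. Expand $\gamma=\sqrt\mu\sum_jE_j\He_j$. By \eqref{EqOrth}, both $E_0$ and $\im E_1$ are $o(1)\|E\|$. So \eqref{EqHermite} gives
$$Q\le\be^{-1}|E_0|^2+(\im E_1)^2+\be(\re E_1)^2+\sum_{j\ge2}\be^{j-1}|E_j|^2\le(\be+o(1))\|E\|^2.$$

Fix $\be<\be'<1$. Choose $\ep$ small, then $d_0$ small, then $h$ large. We get $\|UR\|_\Lambda^p\le1+\ngl+\frac p2\be'\|E\|^2$. Hence $\|UR\|_\Lambda^2\le1+\ngl+\be'\|E\|^2$, and \eqref{EqDual} follows.

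Finally, let $R=R_g\ne0$. Then $\|R\|^2=\sum_xg(x)\overline{UR(x)}\le N(g)\|UR\|_\Lambda$. Square this, insert \eqref{EqDual}, and divide by $\|R\|^2$ to obtain
$$\|R\|^2\le(1+\ngl)N(g)^2-c\,d(R)^2N(g)^2/\|R\|^2.$$
In particular $N(g)^2\ge\frac12\|R\|^2$, and the proposition follows.
\end{proof}

\section{The exact inequality}\label{SecOne}
It remains to construct $S$ and to remove the error term from Proposition \ref{PropStab}.

\subsection{Separating pure powers from translates}
A dot denotes differentiation in $\theta$. For $R\in\cE$ the modulus $|\dot R|$ is constant. For a nonconstant pure power, the mean of $|\dot R|^2$ is larger than its value at $\theta=0$. This difference can be detected by a Hermitian form. Define a self-adjoint operator $W$ on $\cP$ by
$$\la WR,R\ra=\|\dot R\|^2-(1+h^{-2})|\dot R(0)|^2.$$

\begin{lemma}\label{LemmaW}
We have $W1=0$ and $\|W\|\le h^C$. Furthermore,
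\begin{enumerate}
\item $\la WR,R\ra\ge h^{-3}\Var R$ for every pure power $R$;
\item $\la WR,R\ra\le h^Cd(R)^2-h^{-3}\Var R$ for every $R\in\cP$.
\end{enumerate}
\end{lemma}
\begin{proof}
We begin with some inequalities for $\nu$. Let $t=\tan\frac\theta2$. By Lemma \ref{LemmaK}, the density of $\nu$, in either variable, is comparable to $\sqrt h\,\omega(t)^{2h}$, where $\omega^2=\cos^\be\frac\theta{2\be}\cos\frac\theta2$. On the support of $\nu$, the function $\omega$ is smooth, positive, even, and decreasing in $|t|$. Writing $R(\theta)-R(0)$ as an integral and using this monotonicity, we get
\begin{equation}\label{EqPoincare}
\Var R\le C\|\dot R\|^2.
\end{equation}

The Bernstein polynomial $\omega_h$ of $\omega$ of degree $h$ satisfies $\omega_h=\omega+O(1/h)$ and $\omega_h'=O(1)$. So $\omega_h^h\asymp\omega^h$. The Markov inequality for $\omega_h^hQ$ now gives $\|dQ/dt\|\le Ch^4\|Q\|$ for every polynomial $Q$ of degree at most $h+1$. For $R\in\cP$, the function $\dot R=\frac{1+t^2}2\,dR/dt$ is such a polynomial. Hence
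\begin{equation}\label{EqMarkov}
\|\dot R\|\le h^C\|R\|,\qquad\|\ddot R\|\le h^C\|\dot R\|.
\end{equation}

The density of $\nu$ is bounded below on $[0,1/h]$. So for Lipschitz $v$ and $0<s\le1/h$,
\begin{equation}\label{EqPoint}
|v(0)|\le\frac1s\int_0^s|v|\,d\theta+\int_0^s|\dot v|\,d\theta\le C\big(s^{-1/2}\|v\|+s^{1/2}\|\dot v\|\big).
\end{equation}
By \eqref{EqMarkov} and \eqref{EqPoint} we have $\|W\|\le h^C$. The form defining $W$ is unchanged by adding a constant to $R$, so $W1=0$.

(1) If $R=(A+Bu)^h$, then
$$|\dot R|^2=\tfrac14h^2|B|^2(1+t^2)^2|A+iBt|^{2h-2}.$$
By convexity, the average of the last factor over $\pm t$ is at least $|A|^{2h-2}$. The measure $\nu$ is symmetric, and $\int t^2d\nu\ge c/h$. So $\|\dot R\|^2\ge(1+c/h)|\dot R(0)|^2$. This gives $\la WR,R\ra\ge h^{-2}\|\dot R\|^2$, and we apply \eqref{EqPoincare}.

(2) We may assume that $\|\dot R\|=1$. By \eqref{EqPoincare}, it suffices to prove that $\la WR,R\ra\le h^Cd(R)^2-\frac12h^{-2}$. Let $s=h^{-C_2}$, where $C_2$ is a large constant. If $d(R)\ge s^2$, then $\la WR,R\ra\le1\le2s^{-4}d(R)^2-1$, which is enough.

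Otherwise choose $E\in\cE$ with $\|R-E\|<s^2$. Let $\Delta$ be the difference quotient between the points $\theta$ and $\theta-s\sgn\theta$. Then $|\Delta E|$ equals a constant $m$ almost everywhere. Shifts by at most $1/h$ within the support change the density of $\nu$ by a bounded factor. Therefore
$$\|\Delta R-\Delta E\|\le Cs,\qquad\|\Delta R-\dot R\|\le Cs\|\ddot R\|\le sh^C,$$
with $C$ independent of $C_2$.

So $v=|\dot R|-m$ satisfies $\|v\|\le sh^C$ and $\|\dot v\|\le h^C$. Also $|m-1|\le\|v\|$. By \eqref{EqPoint}, $|\dot R(0)|\ge1-s^{1/2}h^C$. For $C_2$ large this gives $|\dot R(0)|^2\ge1-h^{-3}$. Hence $\la WR,R\ra\le-\frac12h^{-2}$.
\end{proof}

We now define
$$S=1+\tau W,\qquad\tau=h^{-C_3},\qquad\lm=\tfrac12\tau h^{-3}.$$
The constant $C_3$ is fixed so large that $\tau\|W\|\le\frac12$, $\tau\|W\|^2\le h^{-3}$ and $\tau h^C\le c$. In the last condition, $C$ is the constant of Lemma \ref{LemmaW}(2) and $c$ is that of Proposition \ref{PropStab}.

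For $\phi:I\to\bC$ put
$$V(\phi)=\Var(T\phi)+\tau\la WT\phi,T\phi\ra.$$
This is a nonnegative Hermitian form, unchanged by adding a constant to $\phi$. It satisfies
\begin{equation}\label{EqV}
\la ST\phi,T\phi\ra=\Big|\int T\phi\,d\nu\Big|^2+V(\phi),\qquad V(\phi)\le2\Var(T\phi)\le C\|\phi\|_\al^2.
\end{equation}
Since $|b(x)\phi(x)|\le\|\phi\|_\al$, estimate \eqref{EqQ0} gives
\begin{equation}\label{EqMean}
\Big|\int T\phi\,d\nu-\bE\phi\Big|=\Big|\sum_Ib\phi\,(q_0-q)\Big|\le\ngl\|\phi\|_\al.
\end{equation}

\subsection{Room at the ends}
Fix an integer $\ell$ with $h^{2-\be\ell/2}=o(\lm)$. Let $\partial=\{x\in I:|x|>\frac h2-\ell\}$, a set of $2\ell$ points. On $\partial$, Proposition \ref{PropSigma} bounds the cost of $\sigma$ only by $Ch^{-\be}$, which is much larger than $\lm$. The next lemma provides a gain of constant order there.

\begin{lemma}\label{LemmaEnds}
Fix an integer $L\ge1$. There is a constant $0<c_0\le\frac12$ such that for large $h$ and all $\phi:I\to\bC$,
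$$|\bE\phi|^2+(1+\lm)V(\phi)\le\big(\bE|\phi|^\al-c_0\bE[|\phi|^\al\one_\partial]\big)^{2/\al}+h^{-L}\|\phi\|_\al^2.$$
\end{lemma}
\begin{proof}
We move a little mass from $\partial$ to points just outside $I$. For $x\in\partial$, Lagrange interpolation gives a function $p_x$, supported on the $2L+2$ points of $\Lambda\setminus I$ nearest to $x$, such that $g_x=\one_{\{x\}}-p_x$ annihilates polynomials of degree at most $2L+1$. The values of $p_x$ are bounded independently of $h$. So $|\sum_yg_x(y)e^{i\theta y}|\le C|\theta|^{2L+2}$, and \eqref{EqGauss} gives $\|R_{g_x}\|\le Ch^{-L-1}$.

Let $g=b\phi\one_I$ and $g'=g-\ep\sum_{x\in\partial}g(x)g_x$, where $0<\ep<1$. Then
$$N(g')^\al\le N(g)^\al-(\ep-C\ep^\al)N(g\one_\partial)^\al,\qquad\|R_{g'}-T\phi\|\le Ch^{-L-1}\|\phi\|_\al.$$
Since $\al>1$, we can fix $\ep$ so that $c_0=\ep-C\ep^\al$ lies in $(0,\frac12]$. Proposition \ref{PropStab} for $g'$ now gives
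$$\|T\phi\|^2+c\,d(T\phi)^2\le\big(\bE|\phi|^\al-c_0\bE[|\phi|^\al\one_\partial]\big)^{2/\al}+Ch^{-L-1}\|\phi\|_\al^2.$$
By Lemma \ref{LemmaW}(2) and \eqref{EqV}, the left side is at least $|\int T\phi\,d\nu|^2+(1+\lm)V(\phi)$. We conclude with \eqref{EqMean}.
\end{proof}

\subsection{Removing the error}
Define $M(z)=|1+z|^\al-1-\al\re z$ for $z\in\bC$. This function is convex, and $M(z)\asymp\min(|z|^2,|z|^\al)$. As $z\to0$,
\begin{equation}\label{EqM}
M(z)=\tfrac\al2\big(\be(\re z)^2+(\im z)^2\big)\big(1+O(|z|)\big).
\end{equation}
Given $\psi:I\to\bC$ and $A\subseteq I$, write $m_A=\bE[M(\psi)\one_A]$ and $m=m_I$. Splitting according to whether $|\psi|\le1$, and using H\"older's inequality, we get
\begin{equation}\label{EqOrlicz}
\|\psi\one_A\|_\al^\al\le C\big(P(A)^{1-\al/2}m_A^{\al/2}+m_A\big).
\end{equation}

\begin{lemma}\label{LemmaExact}
There is a constant $c_1>0$ such that for large $h$ and all $\psi$ with $\bE\psi=0$,
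$$(1+V(\psi))^{\al/2}-1\le(1-\lm/8)m-c_1m_\partial.$$
\end{lemma}
\begin{proof}
Let $\Phi(s)=(1+s)^{\al/2}-1$. By concavity, $\Phi(s)\le\frac\al2s$ and $\Phi((1+\lm)s)\ge(1+\lm)^{\al/2}\Phi(s)$ for $s\ge0$. Fix an integer $J$ with $h^{(1-J)(2/\al-1)}=o(\lm^2)$. Then also $h^{-J}=o(\lm)$. We use Lemma \ref{LemmaEnds} with $L=4J$.

\emph{Case 1: $m\ge h^{-3J}$.} Let $\phi=1+\psi$, so that $\bE|\phi|^\al=1+m$. Since $M(\psi)\le C(|\phi|^\al+1)$ and $P(\partial)$ is negligible, we have $\bE[|\phi|^\al\one_\partial]\ge cm_\partial-\ngl$. Raising the inequality of Lemma \ref{LemmaEnds} to the power $\al/2$ gives
$$\Phi\big((1+\lm)V(\psi)\big)\le m-cm_\partial+Ch^{-4J}(1+m)\le(1+o(\lm))m-cm_\partial.$$
The left side is at least $(1+\lm/4)\Phi(V(\psi))$, and the claim follows.

\emph{Case 2: $m<h^{-3J}$.} Let $A=\{x:P(x)\ge h^{-J}\}$, $\psi_1=\psi\one_A$ and $\psi_2=\psi-\psi_1$. On $A$ we have $M(\psi)\le h^{-2J}$, so $|\psi_1|\le Ch^{-J}$.

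If $\psi_1\ne0$, choose $t>0$ with $\max|t\psi_1|=h^{-J}$. Put
$$Q=t^2\,\bE\big[\be(\re\psi_1)^2+(\im\psi_1)^2\big],\qquad s=t\re\bE\psi_1.$$
Then $Q\ge\be h^{-3J}$, $|s|\le h^{-J}$ and $s^2\le Q/\be$. By \eqref{EqM},
\begin{align*}
\|1+t\psi_1\|_\al^2&=1+2s+(2-\al)s^2+(1+O(h^{-J}))Q\\
&\le|\bE(1+t\psi_1)|^2+(1+o(\lm))Q.
\end{align*}
Apply Lemma \ref{LemmaEnds} to $1+t\psi_1$. Its error term is $O(h^{-4J})=o(\lm)Q$, so $(1+\lm)t^2V(\psi_1)\le(1+o(\lm))Q$. By \eqref{EqM} again, $t^2m_A=\frac\al2(1+o(\lm))Q$. Hence
$$\tfrac\al2V(\psi_1)\le(1-\lm/2)m_A.$$
This also holds if $\psi_1=0$.

For $\psi_2$ we use $P(A^c)\le2h^{1-J}$. By \eqref{EqV} and \eqref{EqOrlicz},
$$V(\psi_2)\le C\big(P(A^c)^{2/\al-1}+m^{2/\al-1}\big)m_{A^c}\le\lm^2m_{A^c}.$$
Since $V$ is a nonnegative form, $V(\psi)\le(1+\frac\lm4)V(\psi_1)+(1+\frac4\lm)V(\psi_2)$. Therefore
$$\Phi(V(\psi))\le\tfrac\al2V(\psi)\le(1-\lm/4)m_A+\tfrac12m_{A^c}.$$
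As $\partial\subseteq A^c$, this proves the claim.
\end{proof}

All the pieces are now in place.

\begin{proof}[Proof of Proposition \ref{PropKey}]
Property (1) is part of Proposition \ref{PropSigma}.

For property (3), use $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$. Since $W1=0$, Lemma \ref{LemmaW}(1) and the choice of $\tau$ give, for every pure power $R$,
$$\la(\ln S)R,R\ra\ge\tau\la WR,R\ra-\tau^2\|W\|^2\Var R\ge0.$$

For property (2), by homogeneity and continuity we may assume that $\phi=1+\psi$ with $\bE\psi=0$. The right side is then $1+m$. Let $z=\int T\psi\,d\nu$ and $V=V(\psi)$. By \eqref{EqMean}, $|z|\le\ngl\|\psi\|_\al$. We claim that
\begin{equation}\label{EqFirst}
\la ST\phi,T\phi\ra^{\al/2}=(|1+z|^2+V)^{\al/2}\le(1+V)^{\al/2}+\al\re z+\ngl m.
\end{equation}
If $\|\psi\|_\al\le1$, concavity of $s\mapsto s^{\al/2}$ bounds the error by $C|z|V+|z|^2\le\ngl\|\psi\|_\al^2$. If $\|\psi\|_\al\ge1$, the left side is at most $(\sqrt{1+V}+|z|)^\al$, so the error is at most $C|z|\|\psi\|_\al^\be\le\ngl\|\psi\|_\al^\al$. By \eqref{EqOrlicz}, $\min(\|\psi\|_\al^2,\|\psi\|_\al^\al)\le Cm$. This proves \eqref{EqFirst}.

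Next, property (1) gives $\int T\psi\,d\sigma=-(1-\delta)z$. Hence
\begin{equation}\label{EqSecond}
\int|T\phi|^\al d\sigma=\delta-\al(1-\delta)\re z+\int M(T\psi)\,d\sigma.
\end{equation}
Let $(w_x)$ be the probability vector that spreads mass $\frac12$ uniformly over $\partial$ and mass $\frac12$ uniformly over $I\setminus\partial$. We have $M(st)\le C(|s|^\al+|s|^2)M(t)$ for all $s,t\in\bC$. So by convexity,
$$M(T\psi)\le\sum_xw_xM\Big(\frac{K_x\psi(x)}{w_x}\Big)\le C\sum_xw_x^{-1}\big(|K_x|^\al+|K_x|^2\big)M(\psi(x)).$$
Proposition \ref{PropSigma} and the choice of $\ell$ now give
\begin{equation}\label{EqThird}
\int M(T\psi)\,d\sigma\le Ch^{-\be}m_\partial+o(\lm)m.
\end{equation}

Add $1-\delta$ times \eqref{EqFirst} to \eqref{EqSecond}. The terms in $\re z$ cancel. By Lemma \ref{LemmaExact} and \eqref{EqThird}, the left side of property (2) is at most
$$1+(1-\lm/8)m-c_1m_\partial+Ch^{-\be}m_\partial+o(\lm)m.$$
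For large $h$ this is at most $1+m$.
\end{proof}

\section{Limits of the theorem}\label{SecSharp}
We finish with three examples, all based on the parity perturbation that Gu used for $h=2$ \cite[Proposition 5.6]{Gu18}. In this section $\al>1$ is arbitrary, and $\be$, $P$ and $\rho$ are defined as before.

\begin{prop}
Fix $\al>1$ and $\eta>0$. The following hold for all large $h$.
\begin{enumerate}
\item If $\al<2$, Theorem \ref{ThmMain} fails for $n=1$ when $\rho$ is replaced by $(1+\eta)\rho$.
\item If $\al>2$, inequality \eqref{EqConj} fails for $n=3$.
\item If the $h$ independent summands may have different distributions, inequality \eqref{EqConj} fails for $n=2$.
\end{enumerate}
\end{prop}
\begin{proof}
We use the notation from the proof of Theorem \ref{ThmNorm}. For small real $\ep$, the polynomial $F=1+\ep u_1\cdots u_n$ comes from a distribution. By \eqref{EqMoments}, the corresponding function is $\phi=1+h\ep\phi_1^{\otimes n}+\binom h2\ep^2\phi_2^{\otimes n}+O(\ep^3)$, as $\ep\to0$ with $h$ and $n$ fixed. Let $v=\bE[4x^2]/h$. Then
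$$\bE\phi^\al=1+\tfrac{\al h}2D_n\ep^2+O(\ep^3),\qquad D_n=\be h(v/h)^n+(h-1)(-\rho)^n.$$

(1) We have $D_1=\al v-1$. Put $y=2x/\sqrt h$. For $|y|\le\ln h$, Stirling's formula gives
$$\ln\frac{b(x)}{b(0)}=-\frac{y^2}2+\frac1h\Big(\frac{y^2}2-\frac{y^4}{12}\Big)+O\Big(\frac{1+y^6}{h^2}\Big).$$
Summing against this expansion gives $v=\frac1\al+\frac\be{\al^2h}+o(\frac1h)$. So $D_1\sim\rho$. The modified inequality would require $D_1\ge(1+\eta)\rho$.

(2) We have $D_3=(\be-\be^3+o(1))/(\al^3h^2)$, which is negative when $\be>1$.

(3) Give two summands the polynomials $1\pm\ep u_1u_2$, and make the others uniform. Then $\phi=1-\ep^2\phi_2^{\otimes2}$. So $\bE\phi^\al=1-\al\rho^2\ep^2+O(\ep^4)$, which is less than one for small $\ep\ne0$.
\end{proof}

\begin{thebibliography}{BIMP25}
\bibitem[AP15]{AP15} G. Ajjanagadde and Y. Polyanskiy. Adder MAC and estimates for R\'enyi entropy. In \emph{53rd Annual Allerton Conference on Communication, Control, and Computing}, 2015.
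\bibitem[BE91]{BE91} G. Bianchi and H. Egnell. A note on the Sobolev inequality. \emph{J. Funct. Anal.}, 100, 1991.
\bibitem[Bec75]{Bec75} W. Beckner. Inequalities in Fourier analysis. \emph{Ann. of Math.}, 102, 1975.
\bibitem[BIMP25]{BIMP25} D. Beltran, P. Ivanisvili, J. Madrid, and L. Patil. Optimal Young's convolutions inequality and its reverse form on the hypercube. arXiv:2507.06115, 2025.
\bibitem[BL83]{BL83} H. Brezis and E. Lieb. A relation between pointwise convergence of functions and convergence of functionals. \emph{Proc. Amer. Math. Soc.}, 88, 1983.
\bibitem[BM18]{BM18} S. G. Bobkov and A. Marsiglietti. Asymptotic behavior of R\'enyi entropy in the central limit theorem. arXiv:1802.10212, 2018.
\bibitem[Car91]{Car91} E. A. Carlen. Superadditivity of Fisher's information and logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 101, 1991.
\bibitem[Chr19]{Chr19} M. Christ. Near-extremizers of Young's inequality for Euclidean groups. \emph{Rev. Mat. Iberoam.}, 35, 2019.
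\bibitem[CKS25]{CKS25} T. Crmari\'c, V. Kova\v{c}, and S. Shiraki. Inequalities in Fourier analysis on binary cubes. arXiv:2507.01359, 2025.
\bibitem[EI19]{EI19} A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. arXiv:1902.02406, 2019.
\bibitem[Gal65]{Gal65} R. G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory}, 11, 1965.
\bibitem[GM25]{GM25} J. Gaitan and J. Madrid. On suprema of convolutions on discrete cubes. arXiv:2512.18188, 2025.
\bibitem[Gu18]{Gu18} Y. Gu. Zero-error communication over adder MAC. arXiv:1809.07364, 2018.
\bibitem[HST37]{HST37} E. Hille, G. Szeg\H{o}, and J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. \emph{Duke Math. J.}, 3, 1937.
\bibitem[Lie90]{Lie90} E. H. Lieb. Gaussian kernels have only Gaussian maximizers. \emph{Invent. Math.}, 102, 1990.
\bibitem[Mat78]{Mat78} P. Mateev. On the entropy of the multinomial distribution. \emph{Theory Probab. Appl.}, 23, 1978.
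\bibitem[MZ39]{MZ39} J. Marcinkiewicz and A. Zygmund. Quelques in\'egalit\'es pour les op\'erations lin\'eaires. \emph{Fund. Math.}, 32, 1939.
\bibitem[Nel73]{Nel73} E. Nelson. The free Markoff field. \emph{J. Funct. Anal.}, 12, 1973.
\bibitem[SO81]{SO81} L. A. Shepp and I. Olkin. Entropy of the sum of independent Bernoulli random variables and of the multinomial distribution. In \emph{Contributions to Probability}. Academic Press, 1981.
\bibitem[YT26]{YT26} R. C. Yavas and V. Y. F. Tan. Second-order asymptotics of the maximum weighted sum rate for discrete memoryless multiple-access channels. arXiv:2612.18352, 2026.
\end{thebibliography}
\end{document}
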